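# Short Proofs for Online Submodular Maximization via a Single Linear Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular maximization, a player repeatedly commits to a feasible subset of $n$ elements and then learns the submodular function that scores it. Harvey, Liaw, and Soma (2020) proved two regret bounds for this game by combining many auxiliary learners with data-dependent step sizes.

We give elementary proofs of both bounds at full strength. Each uses one linear learner, step sizes fixed in advance, and $n+1$ value queries per round.

- For monotone functions on a matroid of rank $k$, we obtain $(1-c/e-\varepsilon)$-regret at most $4\sqrt{kT\ln(n/k)}$, where $c$ is the curvature of the sum of the functions. The learner is the greedy algorithm with exponential noise. The proof needs no mirror descent, Bregman projection, or discretization of continuous greedy.
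- For nonmonotone functions without constraints, we obtain $1/2$-regret at most $3\sqrt{nT}$. The learner is gradient ascent on a box. The proof needs no Blackwell approachability and no first-order regret bound.

## 1 Introduction

A function $f$ on the subsets of $V=[n]$ is *submodular* if the gain from adding an element can only shrink as the set grows. *Online submodular maximization* over a known family $\mathcal C\subseteq 2^V$ proceeds in rounds. In round $t$, the player picks a random set $S_t\in\mathcal C$, earns $f_t(S_t)$, and receives a value oracle for the submodular function $f_t:2^V\to[0,1]$. The player wants to keep the expectation of

$$\operatorname{Reg}_\alpha(T):=\alpha\max_{S\in\mathcal C}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(S_t)$$

small for every $T$, in polynomial time. As in Harvey, Liaw, and Soma [8], the adversary knows the algorithm but not its random choices, so we treat $f_1,f_2,\dots$ as fixed.

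### 1.1 Our contribution

We reprove the two main theorems of [8], keeping their numbers. Table 1 compares the proofs.

- **Theorem 3.1** covers monotone functions on any matroid, including the dependence on curvature. The algorithm knows neither $T$ nor $c$, and the regret bound does not depend on $\varepsilon$.
- **Theorem 4.1** covers nonmonotone functions with $\mathcal C=2^V$. The algorithm does not know $T$ and takes $O(n)$ time per round.

The only results we quote are the correctness of the matroid greedy algorithm and swap rounding, which [8] also quotes.

Table 1: The ingredients of the proofs.

| setting | ingredient | Harvey et al. [8] | **this paper** |
|---|---|---|---|
| monotone | learners | $O(n^2/\varepsilon)$ copies of entropic dual averaging | one perturbed leader |
| | matroid step | KL projection by submodular minimization | greedy algorithm |
| | value queries per round | $\tilde O(n^4/\varepsilon^3)$ | $n+1$ |
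| nonmonotone | learners | $n$ Blackwell instances with halfspace oracles | one gradient ascent |
| | size of the feedback | self-bounding inequality over all rounds | constant in each round |

### 1.2 Technical overview

In each setting we bound the approximate regret of a round by the regret of a linear reward. Inequalities of this kind are known (Section 1.3). To get the right dependence on $n$ and $k$, we add one short observation in each setting.

**Monotone** The linear reward $g$ is the vector of marginal gains at one random set. Its expected value at the learner's own point is at most $1$. So it suffices to have a learner whose inclusion probabilities grow by only a small *factor* when $g$ is added to the cumulative reward. Entropic mirror descent is the usual tool here, but it requires a local-norm analysis and an algorithm for KL projection. We observe that follow the perturbed leader (FPL) already has this property on a matroid. For noise of scale $\lambda$, the generic factor $e^{\|g\|_1/\lambda}$ improves to $e^{1/\lambda}$, because an element never benefits when other elements get heavier (Claim 3.4).

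**Nonmonotone** The two sequences of sets built by double greedy join into one chain from $\emptyset$ to $V$. The increments of $f$ along any chain have $\ell_1$-norm at most $2$. We observe that rescaling these increments, each by a factor of at most $3$, gives an unbiased estimate of a suitable linear reward. Gradient ascent with rewards of constant norm on a box of diameter $O(\sqrt n)$ then has regret $O(\sqrt{nT})$.

### 1.3 Related work

Streeter and Golovin [18] introduced the problem for cardinality constraints. Golovin et al. [7] obtained $O(k\sqrt{nT})$ for matroids, running a copy of FPL for each step of continuous greedy. Roughgarden and Wang [17] obtained $O(n\sqrt T)$ in the nonmonotone case from the double greedy algorithm of Buchbinder et al. [1]. The bounds proved here are due to Harvey et al. [8], as is the insight that the linear rewards collected total only $O(T)$. We know of no other complete proof of either bound.

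The weight $e^{s-1}$ in Lemma 3.2 comes from the non-oblivious potential of Filmus and Ward [6]. Zhang et al. [20] used it to reduce online continuous submodular maximization to a single linear learner, and Pedramfar and Aggarwal [15] made such reductions into a general framework. Lemma 3.2 combines that inequality with the separation of a modular part, due to Sviridenko et al. [19] and used by Feldman [5]. For cardinality constraints, Nikolaou and Terzi [14] derive the weaker bound $O(k\sqrt{T\ln(n/k)})$ from a single learner, on the way to a bandit result.

Our analysis of FPL follows the be-the-leader and memorylessness arguments of Kalai and Vempala [12], with varying noise as in Hutter and Poland [10]. For semi-bandit feedback, Neu [13] proves first-order bounds for FPL, and Chen and Honda [3] analyze FPL on matroids.

The work closest to Section 4 is by Ene and Nguyen [4], on offline parallel algorithms, and by Quinn and Aggarwal [16], on bandits. They independently linearize double greedy using line integrals of the multilinear extension. Lemma 4.2 is a discrete version of their inequality. In particular, the box $[1/4,3/4]^n$ and identity (4.3) appear in [4]. The discrete version replaces the integrals by a telescoping sum, and its estimator has constant norm on every draw. The bound on chain increments is familiar from online submodular minimization [9, 11], and a variant appears in [8]. The analysis of gradient ascent is Zinkevich's [21].

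### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 prove the two theorems and can be read in either order. Appendix A gives two extensions that the proofs do not need.

## 2 Preliminaries

We write $\mathbf 1_S$ for the indicator vector of $S$, and $w(S)=w^\top\mathbf 1_S$ for $w\in\mathbb R^n$. Inequalities between vectors are coordinatewise. We drop the braces around singletons. Running times count oracle calls, operations on reals, and draws of uniform or exponential variables.

Let $\nabla f(R)$ be the vector with entries $\nabla_i f(R)=f(R\cup i)-f(R\setminus i)$. Submodularity says that $\nabla f(R)\ge\nabla f(R')$ for $R\subseteq R'$, and monotonicity says that $\nabla f\ge\mathbf 0$. For $x\in[0,1]^n$, the random set $R(x)$ includes the elements independently with probabilities $x_i$. The *multilinear extension* $F(x)=\mathbf E[f(R(x))]$ is affine in each coordinate, so $\nabla F(x)=\mathbf E[\nabla f(R(x))]$.

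**Matroids.** The matroid is given by an independence oracle. For $w\in\mathbb R^n$, the greedy algorithm scans the elements by decreasing weight, breaking ties by index. It takes each element that is not spanned by those scanned earlier. The result $B(w)$ is a base of maximum weight. Shrinking the set of elements scanned before $i$ can only shrink its span, which gives the following.

**Fact 2.1.** *If $i\in B(w)$, then this remains true after raising $w_i$ and lowering any of the other weights.*

**Fact 2.2** (Swap rounding [2]). *There is a polynomial-time algorithm that takes a list of bases, whose indicator vectors have average $y$, and returns a random base $S$ with $\mathbf E[f(S)]\ge F(y)$ for every monotone submodular $f$. The algorithm does not access $f$.*

## 3 Online monotone submodular maximization

The *curvature* of a nonnegative monotone submodular function $f$ is the least $c\in[0,1]$ such that $\nabla_i f(V)\ge(1-c)f(i)$ for all $i$.

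**Theorem 3.1.** *For every constant $\varepsilon>0$, there is a polynomial-time algorithm for monotone functions on a matroid of rank $k$ such that, for all $T$,*

$$\mathbf E[\operatorname{Reg}_{1-c/e-\varepsilon}(T)]\le 4\sqrt{kT\ln(n/k)},$$

*where $c$ is the curvature of $\sum_{t=1}^T f_t$.*

If $k\in\{0,n\}$, it is optimal to play the unique base. So assume $0<k<n$ and put $D=k\ln(n/k)$.

### 3.1 Algorithm

Let $Z\in\mathbb R^n$ have independent exponential entries of mean $1$. A *leader* for round $t$ is a sample of the base $B(G_{t-1}+\lambda_tZ)$, where $G_{t-1}$ is the sum of the past feedback vectors and

$$\lambda_t=1/\ln\big(1+\sqrt{D/t}\big).$$

Let $x_{t,i}=\Pr_Z[i\in B(G_{t-1}+\lambda_tZ)]$ be the probability that a leader contains $i$.

---

**Algorithm 1** Perturbed greedy

1. Set $G_0=\mathbf 0$ and $m=\lceil n^2/\varepsilon^2\rceil$.
2. For $t=1,2,\dots$:
   - Draw $m$ independent leaders, and let $y_t$ be the average of their indicator vectors.
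   - Obtain $S_t$ from $y_t$ by swap rounding. Play $S_t$ and observe $f_t$.
   - Draw $s\in(-\infty,1]$ with density $e^{s-1}$. Set $R_t=R(sx_t)$ if $s\ge0$, and $R_t=V$ otherwise.
   - Set $g_t=\nabla f_t(R_t)\in[0,1]^n$ and $G_t=G_{t-1}+g_t$.

---

The vector $x_t$ is never computed. To sample $R(sx_t)$, draw a fresh leader for each $i$, and if it contains $i$, keep $i$ with probability $s$. A round thus takes at most $m+n$ greedy computations, one rounding, and $n+1$ value queries.

### 3.2 Analysis

The first lemma linearizes a single round. Its vector $\bar g$ is the mean of the feedback in Algorithm 1, since $\Pr[s<0]=1/e$.

**Lemma 3.2.** *Let $f:2^V\to[0,1]$ be submodular and let $x\in[0,1]^n$. Put $\ell=\nabla f(V)$ and $\bar g=\ell/e+\int_0^1e^{s-1}\nabla F(sx)\,\mathrm ds$. Then for every $S\subseteq V$,*

$$\Big(1-\frac1e\Big)f(S)+\frac{f(\emptyset)+\ell(S)}{e}-F(x)\le\bar g^\top(\mathbf 1_S-x).$$

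*In particular, taking $S=\emptyset$ gives $\bar g^\top x\le F(x)\le1$.*

*Proof.* For any set $R$, submodularity gives

$$f(S)+\ell(R\setminus S)\le f(S\cup R)\le f(R)+\sum_{i\in S\setminus R}\nabla_if(R).$$

Adding $\ell_i\le\nabla_if(R)$ for each $i\in R\cap S$ yields $f(S)+\ell(R)\le f(R)+\nabla f(R)^\top\mathbf 1_S$. Averaging over $R=R(sx)$ yields $f(S)+s\,\ell^\top x\le F(sx)+\nabla F(sx)^\top\mathbf 1_S$. Hence

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm ds}\big[e^{s-1}F(sx)\big]&=e^{s-1}\big[F(sx)+\nabla F(sx)^\top x\big]\\
&\ge e^{s-1}\big[f(S)+s\,\ell^\top x-\nabla F(sx)^\top(\mathbf 1_S-x)\big].
\end{aligned}
$$

Integrate over $[0,1]$, using $\int_0^1se^{s-1}\,\mathrm ds=1/e$:

$$F(x)-\frac{f(\emptyset)}e\ge\Big(1-\frac1e\Big)f(S)+\frac{\ell^\top x}e-\Big(\bar g-\frac\ell e\Big)^\top(\mathbf 1_S-x).$$

The terms in $\ell^\top x$ cancel, leaving the stated inequality. $\square$

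The second lemma bounds the linear regret. It is a deterministic statement, because $x_t$ is a function of $g_1,\dots,g_{t-1}$.

**Lemma 3.3.** *For all $g_1,\dots,g_T\in[0,1]^n$ and every base $S$,*

$$\sum_{t=1}^Tg_t^\top(\mathbf 1_S-x_t)\le\lambda_TD+\sum_{t=1}^T\sqrt{D/t}\;g_t^\top x_t.$$

Its proof rests on the following claim, which says that seeing $g_t$ in advance would help little.

**Claim 3.4.** $\Pr_Z[i\in B(G_t+\lambda_tZ)]\le\big(1+\sqrt{D/t}\big)\,x_{t,i}$ *for every $i$.*

*Proof.* The event $\lambda_tZ_i>1$ has probability $e^{-1/\lambda_t}=1/(1+\sqrt{D/t})$. Conditioned on it, $\lambda_tZ$ is distributed as $\mathbf 1_i+\lambda_tZ$, by memorylessness. Therefore

$$\big(1+\sqrt{D/t}\big)\,x_{t,i}\ge\Pr[i\in B(G_{t-1}+\mathbf 1_i+\lambda_tZ)]\ge\Pr[i\in B(G_{t-1}+g_t+\lambda_tZ)],$$

where the second inequality is Fact 2.1. $\square$

*Proof of Lemma 3.3.* Let $W=Z-\mathbf 1$, $\lambda_0=0$, $w_t=G_t+\lambda_tW$, and $B_t=B(w_t)$. Since $B_{t-1}$ has maximum weight under $w_{t-1}$,

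$$w_t(B_t)-w_{t-1}(B_{t-1})\le(w_t-w_{t-1})(B_t)=g_t(B_t)+(\lambda_t-\lambda_{t-1})W(B_t).$$

Sum over $t$, use $w_0=\mathbf 0$ and $w_T(S)\le w_T(B_T)$, and average over $Z$. As $\mathbf E[W]=\mathbf 0$, we get

$$G_T(S)\le\sum_{t=1}^T\mathbf E[g_t(B_t)]+\sum_{t=1}^T(\lambda_t-\lambda_{t-1})\,\mathbf E[W(B_t)].$$

Shifting all weights equally does not affect the greedy algorithm, so $B_t=B(G_t+\lambda_tZ)$. Claim 3.4 then gives $\mathbf E[g_t(B_t)]\le(1+\sqrt{D/t})\,g_t^\top x_t$. For the second sum, let $\theta=\ln(n/k)$. Since $|B_t|=k$,

$$\mathbf E[W(B_t)]\le k\theta-k+\sum_{i=1}^n\mathbf E[\max\{Z_i-\theta,0\}]=k\theta-k+ne^{-\theta}=D.$$

Because $\lambda_t$ is increasing, the second sum is at most $\lambda_TD$. $\square$

*Proof of Theorem 3.1.* If $T\le D$, the regret is at most $T\le\sqrt{DT}$, so assume $T>D$. Let $f=\sum_{t\le T}f_t$ and $\ell=\nabla f(V)=\sum_{t\le T}\nabla f_t(V)$. Let $S^*$ be a feasible maximizer of $f$. By monotonicity we may take it to be a base. Curvature and submodularity give

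$$f(\emptyset)+\ell(S^*)\ge(1-c)\Big(f(\emptyset)+\sum_{i\in S^*}f(i)\Big)\ge(1-c)f(S^*).$$

Now sum Lemma 3.2 over the pairs $(f_t,x_t)$, take expectations, and apply Lemma 3.3:

$$\Big(1-\frac ce\Big)f(S^*)-\sum_t\mathbf E[F_t(x_t)]\le\mathbf E\Big[\sum_tg_t^\top(\mathbf 1_{S^*}-x_t)\Big]\le\lambda_TD+\sum_t\sqrt{D/t}\le4\sqrt{DT}.\tag{3.1}$$

The second inequality uses $\mathbf E[g_t^\top x_t]\le1$, from Lemma 3.2. The third uses $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\lambda_T\le1+\sqrt{T/D}\le2\sqrt{T/D}$, which follows from $\ln(1+u)\ge u/(1+u)$.

It remains to pass from $x_t$ to $y_t$. Let $V'$ be the set of elements that lie in some base. Both vectors vanish outside $V'$. Given the past, $y_{t,i}$ averages $m$ independent bits of mean $x_{t,i}$, so $\mathbf E|y_{t,i}-x_{t,i}|\le m^{-1/2}\le\varepsilon/n$. Also, $0\le\nabla_iF_t\le f_t(i)$ on the whole cube. By Fact 2.2,

$$\sum_t\mathbf E[F_t(x_t)-f_t(S_t)]\le\sum_t\mathbf E[F_t(x_t)-F_t(y_t)]\le\frac\varepsilon n\sum_{i\in V'}f(i)\le\varepsilon f(S^*),\tag{3.2}$$

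since every singleton in $V'$ is feasible. Adding (3.1) and (3.2) proves the theorem. $\square$

## 4 Online nonmonotone submodular maximization

We now take $\mathcal C=2^V$ and drop monotonicity.

**Theorem 4.1.** *There is an algorithm, using $n+1$ value queries and $O(n)$ time per round, such that $\mathbf E[\operatorname{Reg}_{1/2}(T)]\le3\sqrt{nT}$ for all $T$.*

### 4.1 Algorithm

Let $K=[1/4,3/4]^n$. Given $f$, a point $p\in K$, and a set $R$, we define a feedback vector as follows. List the elements of $R$ in increasing order, followed by the remaining elements in decreasing order. Let $w_i$ be the gain in $f$ from adding $i$ to the elements listed before it. With $q=\mathbf 1-p$, define $g=g(f,p,R)$ by

$$g_i=\begin{cases}(q_i/p_i)\,w_i&\text{if }i\in R,\\(p_i/q_i)\,w_i&\text{if }i\notin R.\end{cases}$$

---

**Algorithm 2** Gradient ascent along a chain

1. Set $p_1=\frac12\mathbf 1$ and $\eta_t=\frac1{12}\sqrt{n/t}$.
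2. For $t=1,2,\dots$:
   - Play $S_t=R(p_t)$ and observe $f_t$.
   - Set $g_t=g(f_t,p_t,S_t)$.
   - Obtain $p_{t+1}$ by clipping each coordinate of $p_t+\eta_tg_t$ to $[1/4,3/4]$.

---

### 4.2 Analysis

In the next two lemmas, $f:2^V\to[0,1]$ is submodular, $p\in K$, and $g=g(f,p,R)$. We represent a set $S$ by the corner $z_S=\frac14\mathbf 1+\frac12\mathbf 1_S$ of $K$.

**Lemma 4.2.** *If $R=R(p)$, then $\frac12f(S)-F(p)\le\mathbf E[g]^\top(z_S-p)$ for every $S\subseteq V$.*

*Proof.* Any set $A$ can be turned into $R$ one element at a time, through the sets $A^i=(R\cap[i])\cup(A\setminus[i])$ for $i=0,\dots,n$. At step $i$,

$$f(A^{i-1})-f(A^i)=(\mathbf 1_A-\mathbf 1_R)_i\,\nabla_if(A^i).$$

The marginal $\nabla_if(A^i)$ depends only on $R\cap[i-1]$, so it is independent of whether $i\in R$. Put $h_i(A)=\mathbf E[\nabla_if(A^i)]$. Summing over $i$ and taking expectations gives

$$f(A)-F(p)=h(A)^\top(\mathbf 1_A-p).\tag{4.1}$$

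Let $a=h(\emptyset)$ and $b=-h(V)$. By construction, $w_i=\nabla_if(\emptyset^i)$ if $i\in R$, and $w_i=\nabla_if(V^i)$ otherwise. The same independence therefore gives $\mathbf E[g_i]=q_ia_i-p_ib_i$.

Submodularity gives $a\ge h(S)\ge-b$. So (4.1) with $A=S$, $A=\emptyset$, and $A=V$, together with $f\ge0$, yields

$$f(S)-F(p)\le\sum_{i\in S}q_ia_i+\sum_{i\notin S}p_ib_i,\qquad p^\top a\le F(p),\qquad q^\top b\le F(p).$$

Combining the three inequalities,

$$f(S)-2F(p)\le\sum_{i\in S}q_ia_i+\sum_{i\notin S}p_ib_i-\frac12\sum_{i\in V}(p_ia_i+q_ib_i).\tag{4.2}$$

The contribution of an element $i\in S$ to the right side is

$$q_ia_i-\tfrac12(p_ia_i+q_ib_i)=2\big(\tfrac34-p_i\big)(q_ia_i-p_ib_i)-\tfrac12(p_i-q_i)^2(a_i+b_i).\tag{4.3}$$

Indeed, on both sides $a_i$ has coefficient $1-\frac32p_i$ and $b_i$ has coefficient $-\frac12q_i$. For $i\notin S$, the contribution is obtained by subtracting $q_ia_i-p_ib_i$, which replaces $\frac34$ by $\frac14$. Since $a_i+b_i\ge0$, the right side of (4.2) is at most $2\,\mathbf E[g]^\top(z_S-p)$. $\square$

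**Lemma 4.3.** *For every set $R$, we have $\|g\|_2^2\le18$.*

*Proof.* Let $P=\{i:w_i>0\}$. Deleting the elements outside $P$ from the list can only raise the gains of those that remain, so $w(P)\le f(P)-f(\emptyset)$. Also $w(V)=f(V)-f(\emptyset)$. Thus

$$\|w\|_1=2w(P)-w(V)\le2f(P)-f(\emptyset)-f(V)\le2.$$

Since $|g_i|\le3|w_i|$ and $|w_i|\le1$, we get $\|g\|_2^2\le9\|w\|_1\le18$. $\square$

*Proof of Theorem 4.1.* Let $S^*$ maximize $\sum_{t\le T}f_t$. Put $z=z_{S^*}$ and $d_t=\|p_t-z\|_2^2\le n/4$. Clipping does not increase the distance to $z$, so Lemma 4.3 gives

$$d_{t+1}\le d_t-2\eta_t\,g_t^\top(z-p_t)+18\eta_t^2.$$

Rearrange and sum by parts, using that $1/\eta_t$ is increasing:

$$\sum_{t=1}^Tg_t^\top(z-p_t)\le\sum_{t=1}^T\frac{d_t-d_{t+1}}{2\eta_t}+9\sum_{t=1}^T\eta_t\le\frac n{8\eta_T}+\frac32\sqrt{nT}=3\sqrt{nT}.$$

Given the past, the expected reward in round $t$ is $F_t(p_t)$. By Lemma 4.2, the expectation of the left side is therefore at least $\mathbf E[\operatorname{Reg}_{1/2}(T)]$. $\square$

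## Broader Impact

We simplify the proofs of known theorems, and expect the effects to be limited to research and teaching.

## A Two extensions

**Removing $\varepsilon$.** Let Algorithm 1 draw $m=n^2t$ leaders in round $t$. Since $\sum_ix_{t,i}=k$ and $\ln(n/k)\ge1/n$,

$$\mathbf E\|y_t-x_t\|_1\le\mathbf E\sum_i\sqrt{x_{t,i}/m}\le\sqrt{nk/m}\le\sqrt{D/t}.$$

The left side of (3.2) is then at most $2\sqrt{DT}$. So the expected $(1-c/e)$-regret is at most $6\sqrt{kT\ln(n/k)}$, and round $t$ takes time polynomial in $n$ and $t$.

**Adaptive adversaries.** Suppose that $f_t$ may depend on the outcomes of earlier rounds, so that $S^*$ is random. Let $\bar g_t$ be the mean of $g_t$ given those outcomes and $f_t$. The only step that needs a new argument is replacing $\bar g_t$ by $g_t$ in the inner product with $\mathbf 1_{S^*}$ or $z_{S^*}$.

In Algorithm 1, let $g_t$ be the average of $m=\lceil n^2/\varepsilon^2\rceil$ independent copies of the feedback. Coordinate $i$ of each copy lies in $[0,f_t(i)]$. As in (3.2), the replacement costs at most

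$$\sum_t\sum_{i\in V'}\mathbf E|\bar g_{t,i}-g_{t,i}|\le\varepsilon\,\mathbf E[f(S^*)].$$

Theorem 3.1 follows after halving $\varepsilon$.

Algorithm 2 needs no change. The vector $M=\sum_t(\bar g_t-g_t)$ is a sum of martingale differences, so $\mathbf E\|M\|_2^2\le18T$ by Lemma 4.3. The replacement costs $\mathbf E[M^\top z_{S^*}]\le\sqrt{18nT}$, and the expected $1/2$-regret remains $O(\sqrt{nT})$.
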